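# Memory-Based Methods Are Nearly Optimal up to a Logarithmic Distortion of the Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric methods can outperform memory-based methods by exploiting the coordinates in which a problem is presented. We ask how much of this advantage survives a change of coordinates. For every distribution on $\mathbf R^d$ and every $n$, we construct a random bi-Lipschitz map after which $n$ samples can barely distinguish a query from its neighbors. The map has distortion $O(\log nd)$, takes values in a Euclidean space of dimension $O(d\log^2 nd)$, and is independent of the labels, the sample and the learner.

Consequently, on every classification problem, a nearest prototype table built from $N\ge n$ labeled samples has expected error at most $1+\eta$ times the error that any algorithm can guarantee over such maps from $n$ samples, plus $O(Ln\log(eN/n)/N)$. Here $L$ counts the octaves of interpoint distance, and the constants depend on $\eta$ but not on $d$. For this table the distortion is optimal up to a factor $\log\log nd$. In fixed dimension, ordinary nearest neighbor inference satisfies a similar inequality, with a larger constant factor, for deformations of $\mathbf R^d$ itself with distortion arbitrarily close to 1.

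## 1. Introduction

Cybenko, Saarinen, Gray, Wu and Khrabrov [1] asked why memory-based methods keep pace with neural networks in practice, when Barron's theory [2] gives networks a large advantage in high dimension. They proposed to study the target and the distribution together, through the variation of the target over balls of a given probability. Small variation is offered there as a sufficient condition for success. To explain why other methods do not do much better, we need a converse: a lower bound for all learners on the particular problem at hand.

Taken literally, no such bound exists, since a learner may have the answer built in. Features, however, are usually meaningful only up to some nonlinear change of coordinates. We therefore allow the competing learner to know the problem completely, and require only that it keep working when the features pass through an unknown bi-Lipschitz map. The map is injective and is fixed before the data are drawn, and the learner reads the exact new coordinates. Nothing is rounded, and the Bayes error is unchanged. Networks, kernel machines and learned metrics are all admissible competitors.

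We prove that distortion $O(\log nd)$, with a polylogarithmic factor more features, forces every such learner to treat neighboring queries almost alike (Theorem 1). A simple table then matches its classification error up to a factor $1+\eta$ and an additive term of order $Ln\log(eN/n)/N$ (Theorem 2). The table needs only approximate searches, which supports a suggestion in [1]. Its guarantee fails at distortion $o(\log nd/\log\log nd)$ (Theorem 4).

In fixed dimension, any distortion above 1 gives a constant-factor version for the nearest neighbor rule. If the density is also bounded above and below on a convex body, the variation defined in [1] equals the best guaranteed error up to constant factors, uniformly over targets and sample sizes (Theorem 3).

Earlier optimality results are of a different kind. Cover and Hart [3] compare with the Bayes error in the large sample limit. Chaudhuri and Dasgupta [4] give upper and lower bounds for each distribution, also using balls of given probability, but their lower bounds concern the $k$-nearest neighbor rule itself. Minimax results such as Kpotufe's [5] cover all learners, but only for the worst target in a smoothness class. Our table is the Proto-NN rule of Györfi and Weiss [6] with one more field in the address. Our benchmark is modeled on the informed but permutation-invariant competitors used for discrete distributions [7, 8], and Ng [9] derived lower bounds from rotation invariance. We know of no published lower bound for all learners that applies to an arbitrary problem under Euclidean changes of coordinates.

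Section 2 gives the definitions, and Section 3 gives two examples that explain the form of the results. Section 4 constructs the random map, and Section 5 derives the optimality theorems. Section 6 proves the lower bound on distortion. Section 7 discusses what remains open.

## 2. Background

A *problem* is a distribution $P$ of pairs $(X,Y)$, where $X\in\mathbf R^d$ has law $\mu$. In classification, $Y$ lies in a finite set and the loss is $\Delta(y,y')=1_{y\ne y'}$. Except in Theorem 2, we also allow $Y\in[0,1]$ with $\Delta(y,y')=|y-y'|$. The pair $(X',Y')$ is an independent copy of $(X,Y)$.

For $0<\rho<1$, let $r(x)=r_\rho(x)$ be the radius of the smallest closed ball about $x$ with probability at least $\rho$. The open ball of this radius has probability at most $\rho$. The function $r$ is 1-Lipschitz and vanishes only at the finitely many atoms of mass at least $\rho$. Put
$$V(P,\rho)=\rho^{-1}E\big[\Delta(Y,Y');\ |X-X'|<r(X)\big].$$
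When $Y=f(X)$ and $\mu$ has a density, this is the variation $V(f,\mu,\rho)$ of [1].

Let $\Phi(K,D)$ be the set of *encodings* $\phi:\mathbf R^d\to\mathbf R^D$ satisfying
$$|x-x'|\le|\phi(x)-\phi(x')|\le K|x-x'|\qquad\text{for all }x,x'.$$
For an independent sample $S=(X_i,Y_i)_{i\le n}$, write $\phi S=(\phi(X_i),Y_i)_{i\le n}$. Our benchmark is
$$\mathcal R_n(P;K,D)=\inf_{\mathcal A}\ \sup_{\phi\in\Phi(K,D)}E\,\Delta\big(\mathcal A(\phi S,\phi(X)),Y\big).$$
The infimum is over all measurable, possibly randomized, learners. They may depend on $P$.

**The table.** Draw $m$ unlabeled prototypes from $\mu$ and fix $\gamma\ge1$. Let $a(x)$ be a measurable choice of a prototype whose distance from $x$ is at most $\gamma$ times the smallest such distance. The *address* of $x$ is
$$\big(a(x),\ \lfloor\log_2|x-a(x)|\rfloor\big),$$
with second entry $-\infty$ when $x=a(x)$. Now draw $N$ independent labeled samples. Answer a query with the most frequent label at its address, resolving ties and empty addresses arbitrarily.

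Let $L=L(\mu,N)$ be the least positive integer such that, for some $s_0>0$,
$$\text{Prob}\big\{|X-X'|\notin\{0\}\cup[s_0,2^Ls_0]\big\}\le 1/N.\tag{1}$$
For $b$-bit fixed point features, $L\le b+\frac12\log_2d+1$. For a fixed bounded density with bounded support, $L=O(\log N)$.

We use the following standard results.

* A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun [10]).
* A finite Euclidean set $A$ embeds in $\mathbf R^k$ with distortion 2 when $k\ge C\log 2|A|$ [11].
* Some set of $O((d/\rho)\log(2/\rho))$ points meets every closed ball of probability at least $\rho$ [12].
* If $D_0\ge64p$, a $D_0\times p$ matrix of independent $N(0,1/D_0)$ entries has all singular values in $[3/4,5/4]$, except with probability $2e^{-D_0/128}$ [13].
* If $X_{(1)}$ is the nearest sample to $X$, with ties broken uniformly at random, then $Eg(X_{(1)})\le C_d\,Eg(X)$ for all $g\ge0$ (Stone [14]).
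* For $z$ uniform on the unit sphere of $\mathbf R^p$, $\text{Prob}\{z_1\ge t\}\le e^{-pt^2/2}$ for $t\ge0$. A real $K$-Lipschitz function of $z$ has variance at most $K^2/(p-1)$.

## 3. Two Examples

The first example explains the second field of the address. Give the origin probability $1/2$ and label 0, and spread the remaining mass uniformly on the unit sphere with label 1. Testing equality with a stored point of label 0 shows that $\mathcal R_n\le2^{-n}$ for all $K$ and $D$. For $2\le N\le e^{d/8}/2$ we have $L=1$. Yet the nearest neighbor rule has error at least $3/16$, because once the origin is stored it is the nearest neighbor of at least half the sphere. That rule therefore has no dimension-free guarantee. The table avoids the difficulty by recording the scale of the distance.

The second example shows that every learner needs an additive term. Let $N\ge3$, $2\log N\le n\le N$ and $M=\lfloor n/(2\log N)\rfloor$. Place $M$ sites on a line at spacing $3K$, each with its own label. At distance 1 from each site put a satellite of mass $1/N$, carrying one of two further labels. The sites share the remaining mass equally.

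A learner who knows $P$ identifies a query from the nearest stored site, provided that the query's own site is stored. Hence $\mathcal R_n\le e^{-n/2M}\le1/N$. Any fixed learner with $N$ labeled samples must guess on the unseen satellites. For some labeling its error is at least $M/8N$, which has order $n/(N\log N)$.

## 4. The Encoding Theorem

Call $x$ and $x'$ *$\lambda$-neighbors* if $|x-x'|\le\lambda\min\{r(x),r(x')\}$.

**Theorem 1 –** For $0<\eta<1$ and $\lambda\ge1$ there is a constant $C$ with the following property. For every $d$, $\mu$ and $\rho$ there is a random encoding $\phi\in\Phi(K,D)$, where
$$K\le C\log(2d/\rho),\qquad D\le Cd\log^2(2d/\rho),$$
such that the laws of $(\phi S,\phi(x))$ and $(\phi S,\phi(x'))$ are within $\eta+4n\rho$ in total variation. This holds for all $\lambda$-neighbors $x,x'$, every $n$ and every problem with marginal $\mu$, with $S$ independent of $\phi$.

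**Outline of Proof –** We split $x$ into a coarse part $q(x)$ and a residual. The coarse part is Lipschitz, yet usually takes exactly the same value at two neighbors. Keeping the residual makes the encoding bi-Lipschitz. To conceal the residual, we pad it to a standard length and tensor it with a slowly varying unit vector, the key. The key of the query is usually orthogonal to the keys of all the samples. A Gaussian matrix then turns the keyed residual into fresh noise.

Put $\theta=\eta/5$ and $b=(1+\lambda)^{1/\theta}$. In this section, $C$ depends only on $\eta$ and $\lambda$. We need three lemmas. The first uses the ball carving of Charikar et al. [15].

**Lemma 1 –** There is a random $Ck$-Lipschitz map $T:\mathbf R^k\to\mathbf R^k$, with finitely many possible outcomes, such that $|T(u)-u|\le R:=16\lambda b\sqrt k/\theta$ for all $u$, and
$$\text{Prob}\{T(u)\ne T(v)\}\le\theta\qquad\text{whenever }|u-v|\le2\lambda b.$$

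**Proof –** Let $R'=(1+\theta/4k)R$. Take a fine grid $\epsilon\mathbf Z^k$, with $8R/\epsilon$ an integer, and order its residue classes modulo $8R\mathbf Z^k$ uniformly at random. Let $z(u)$ be the earliest grid point within $R'$ of $u$. Call $u$ *inner* if $|u-z(u)|\le R$.

Suppose that $u,v$ are inner and $z(u)\ne z(v)$. If these grid points are congruent, then $|u-v|\ge6R$. Otherwise the earlier one, say $z(u)$, is farther than $R'$ from $v$. In both cases $|u-v|\ge R'-R$. Hence $u\mapsto z(u)-u$ is $8k/\theta$-Lipschitz on inner points. Extend it by Kirszbraun's theorem, project its values onto the ball of radius $R$, and add the identity. This defines $T$, which equals $z$ on inner points.

Now let $|u-v|\le2\lambda b$. We have $T(u)=T(v)$ if the earliest grid point of $B(u,R')\cup B(v,R')$ lies in $B(u,R)\cap B(v,R)$. The union contains no two congruent points. As $\epsilon\to0$, the probability of this event therefore tends to the ratio of the volumes, uniformly in $u,v$.

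The volumes $\omega_k$ of unit balls satisfy $\omega_{k-1}/\omega_k\le\sqrt k$. So translating a ball of radius at least $R$ by $v-u$ uncovers at most a fraction $t=\sqrt k|u-v|/R\le\theta/8$ of it. The ratio is thus at least $e^{-\theta/4}(1-t)/(1+t)\ge1-\theta/2$. Take $\epsilon$ small enough. □

Write $\mathcal H=(\mathbf R^{16})^{\otimes k}$.

**Lemma 2 –** For $d\ge3$ there are random $4\pi\sqrt k$-Lipschitz maps $\Psi_j:\mathbf R^d\to\mathcal H^d$, $j\in\mathbf Z$, with the following properties. Their values are unit vectors with nonnegative coordinates, and each of the $d$ blocks is a product tensor. If $j\ne j'$ or $|u-u'|\ge1$, then
$$\text{Prob}\{\langle\Psi_j(u),\Psi_{j'}(u')\rangle\ne0\}\le d\,2^{-k}.$$

**Proof –** Index the basis vectors $\mathbf e_i$ of $\mathbf R^{16}$ modulo 16. For integer $i$ and $0\le t\le1$, put
$$c(i+t)=\cos(\pi t/2)\,\mathbf e_i+\sin(\pi t/2)\,\mathbf e_{i+1}.$$
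This curve has speed $\pi/2$, and $c(t)\perp c(t')$ when $\text{dist}(t-t',16\mathbf Z)\ge2$.

For each $l\le k$ take a uniformly random orthonormal basis $(v_{il})_{i\le d}$, and take offsets $\omega_{jil}$ uniform on $[0,16]$, all independently. Define
$$\Psi_j(u)=d^{-1/2}\bigoplus_{i=1}^d\bigotimes_{l=1}^k c\big(\omega_{jil}+8\sqrt d\,\langle v_{il},u\rangle\big).$$
Unit vectors with nonnegative coordinates satisfy $|\bigotimes a_l-\bigotimes a'_l|^2\le\sum|a_l-a_l'|^2$. Summing over the bases gives the Lipschitz bound.

Fix $i,l$, and let $\xi$ be the difference between the arguments of $c$ in $\Psi_j(u)$ and $\Psi_{j'}(u')$. If $j\ne j'$, then $\xi$ is uniform modulo 16. If $j=j'$, then $\xi$ has a unimodal density $p\le1/16$. This is because $\sqrt d$ times a coordinate of a random unit vector has a unimodal density bounded by $1/2$. Comparison with the integral of $p$ gives
$$\sum_{h\in\mathbf Z}p(t+16h)\le1/16+\sup p\le1/8.$$
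In either case $\text{dist}(\xi,16\mathbf Z)<2$ with probability at most $1/2$. The $i$th blocks are orthogonal unless this happens for all $k$ independent values of $l$. A union bound over $i$ finishes the proof. □

The third lemma keeps the output dimension small. Its net follows the treatment of tensor trains in [16].

**Lemma 3 –** Let $2^k\ge d$ and $D_0=\lceil Cdk^2\rceil$. Let $\Gamma:\mathcal H^{2d}\otimes\mathbf R^{d+1}\to\mathbf R^{D_0}$ have independent $N(0,1/D_0)$ entries. With probability at least $1-\theta$,
$$|z|/2\le|\Gamma z|\le2|z|$$
for all $z=\kappa\otimes w-\kappa'\otimes w'$ such that every block of $\kappa$ and $\kappa'$ is a product tensor, possibly zero.

**Proof –** Any two product tensors lie in the range of an isometry $V_k:\mathbf R^2\to\mathcal H$ of the form
$$V_1=U_1,\qquad V_l=(V_{l-1}\otimes I_{16})U_l,$$
where $U_l$ has two orthonormal columns and at most 32 rows. To see this, choose $U_l$ inductively so that the range of $V_l$ contains both products of the first $l$ factors.

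Doing this in each block, we find that $\kappa,\kappa'$ lie in the range of an isometry $J=(\bigoplus_iV_k^{(i)})U_0$, where $U_0$ is $4d\times2$. Then $z$ lies in the range of $J\otimes I$. The matrices $U$ have at most $136dk$ entries in all. Approximating each within $\epsilon/(k+1)$ in operator norm gives an $\epsilon$-net of these isometries with at most $(3(k+1)/\epsilon)^{136dk}$ members.

The domain of $\Gamma$ has dimension $M_0\le4\cdot64^k$. By Markov's inequality for the squared Frobenius norm, $\|\Gamma\|\le(2M_0/\theta)^{1/2}$ except with probability $\theta/2$. Take $\epsilon=\frac14(2M_0/\theta)^{-1/2}$, so that the net has $\exp O(dk^2)$ members. Except with probability $\theta/2$, every $J'$ in the net gives a matrix $\Gamma(J'\otimes I)$ with singular values in $[3/4,5/4]$. Passing from $J'$ to $J$ changes them by at most $1/4$. □

**Proof of Theorem 1 –** Appending zero coordinates, we may assume $d\ge3$.

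*The coarse part.* We combine the extension method of [11] with a gluing of scales similar to that in [17]. Choose a set $A$ of size $O((d/\rho)\log(2/\rho))$ with $\text{dist}(x,A)\le r(x)$ for all $x$. Take $k=O(\log(2d/\rho))$ so that $2^k\ge d/\rho$ and $A$ embeds in $\mathbf R^k$ with distortion 2.

Extend the embedding and its inverse. This gives a 2-Lipschitz map $F:\mathbf R^d\to\mathbf R^k$ and a 1-Lipschitz map $H:\mathbf R^k\to\mathbf R^d$ such that $H\circ F$ fixes $A$. In particular $|H(F(x))-x|\le3r(x)$.

Draw $T$, $(\Psi_j)$, $\Gamma$ and a uniform $U\in[0,1]$ independently. Let $\chi$ equal 1 on $[0,1-\theta]$, vanish outside $(-\theta,1)$, and be linear on the two remaining intervals. Its integer translates sum to 1. Where $r(x)>0$, put
$$\sigma_j=b^{j-U},\qquad\chi_j(x)=\chi\big(\log_b(r(x)/\sigma_j)\big),\qquad q_j(x)=H\big(\sigma_jT(F(x)/\sigma_j)\big).$$
At most two consecutive $\chi_j(x)$ are nonzero. For these indices, $r(x)/\sigma_j\in[1/b,b]$ and $|q_j(x)-x|\le(R+3b)\sigma_j$. Define
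$$q=\sum_j\chi_jq_j,\qquad s=2(R+3b)\sum_j\chi_j\sigma_j.$$
Then $|x-q(x)|\le s(x)/2$ and $s(x)\le C\sqrt k\,r(x)$.

*The residual.* Define
$$w(x)=\Big(x-q(x),\ \sqrt{s(x)^2-|x-q(x)|^2}\Big)\in\mathbf R^{d+1},$$
$$\kappa(x)=\Big(\sum_{j\text{ even}}\sin\tfrac{\pi\chi_j(x)}2\,\Psi_j(x/\sigma_j),\ \sum_{j\text{ odd}}\sin\tfrac{\pi\chi_j(x)}2\,\Psi_j(x/\sigma_j)\Big).$$
Each sum has at most one nonzero term. So $\kappa(x)$ is a unit vector with nonnegative coordinates and product tensor blocks. Put $z(x)=\kappa(x)\otimes w(x)$, which has length $s(x)$. Where $r(x)=0$, put $q(x)=x$, $w(x)=0$ and $z(x)=0$. Finally, let
$$\tilde\phi(x)=3\big(q(x),\Gamma z(x)\big).$$
Set $\phi=\tilde\phi$ on the event of Lemma 3, and $\phi(x)=(3x,0)$ otherwise.

*Distortion.* Where $r>0$, all these maps are locally Lipschitz and $|\nabla\chi_j|\le C/r$. Since $q(x)=x+\sum\chi_j(x)(q_j(x)-x)$, we have almost everywhere
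$$\|\nabla q\|\le Ck,\qquad|\nabla s|\le C\sqrt k,\qquad\|\nabla w\|\le Ck,\qquad\|\nabla\kappa\|\le C\sqrt k/r.$$
The third bound uses $|x-q|\le s/2$. It follows that $\|\nabla z\|\le s\|\nabla\kappa\|+\|\nabla w\|\le Ck$. The maps $q$ and $z$ are continuous at the finitely many zeros of $r$, so they are $Ck$-Lipschitz everywhere. By Lemma 3, so is $\phi$.

For the lower bound, write $w=w(x)$ and $w'=w(x')$. For some $\alpha\in[0,1]$,
$$|z(x)-z(x')|^2=|w|^2+|w'|^2-2\alpha\langle w,w'\rangle\ge\tfrac12|w-w'|^2.$$
The inequality is affine in $\alpha$ and holds at both endpoints. On the event of Lemma 3, therefore,
$$|x-x'|\le|q(x)-q(x')|+|w-w'|\le|q(x)-q(x')|+\sqrt8\,|\Gamma z(x)-\Gamma z(x')|.$$
By Cauchy–Schwarz, this is at most $|\phi(x)-\phi(x')|$.

*Indistinguishability.* Let $x\ne x'$ be $\lambda$-neighbors. Their radii are positive and within a factor $1+\lambda=b^\theta$ of each other. We discard the following events.

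1. There is no $j$ with $\chi_j(x)=\chi_j(x')=1$. This has probability at most $2\theta$ over $U$. Otherwise fix that $j$, and note that both radii lie in $[\sigma_j,b\sigma_j]$.
2. We have $q_j(x)\ne q_j(x')$. Since $|F(x)-F(x')|/\sigma_j\le2\lambda b$, this has probability at most $\theta$ by Lemma 1.
3. Some $X_i$ is at distance less than $\sigma_j$ from $x$ or $x'$. This has probability at most $2n\rho$.
4. None of the above occurs, but some $z(X_i)$ is not orthogonal to both $z(x)$ and $z(x')$. Only one term of $\kappa(X_i)$ has the parity of $j$. By Lemma 2, applied given $U$ and $S$, this has probability at most $2nd2^{-k}\le2n\rho$.

None of these events involves $\Gamma$. Condition on everything except $\Gamma$, outside these events. Then $q(x)=q(x')$ and $s(x)=s(x')$. Each of $\Gamma z(x)$ and $\Gamma z(x')$ has law $N(0,s(x)^2I/D_0)$, and each is independent of $(\Gamma z(X_i))_{i\le n}$. The two conditional laws for $\tilde\phi$ thus coincide.

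Replacing $\tilde\phi$ by $\phi$ changes each unconditional law by at most $\theta$. The total variation is therefore at most $5\theta+4n\rho$. □

## 5. Optimality of Memory-Based Methods

Suppose that a learner $\mathcal A$ has expected loss at most $\epsilon$ under every encoding in $\Phi(K,D)$. Given a random encoding $\phi$ independent of the data, let $h_x$ be the law of $\mathcal A(\phi S,\phi(x))$. Put
$$\ell(x,y)=\int\Delta(\hat y,y)\,dh_x(\hat y),\qquad\text{so that}\quad E\ell(X,Y)\le\epsilon.$$
If $h_x$ and $h_{x'}$ are within $t$ in total variation, their common part has mass at least $1-t$. Integrating the triangle inequality against it gives
$$(1-t)\,\Delta(y,y')\le\ell(x,y)+\ell(x',y').\tag{2}$$

This already gives a dimension-free converse to the criterion of [1], for mutual neighbors. Apply Theorem 1 with $\eta/2$, $\lambda=1$ and $\rho=\eta/8n$. Integrating (2), we obtain
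$$\rho^{-1}E\big[\Delta(Y,Y');\ |X-X'|<\min\{r(X),r(X')\}\big]\le\frac2{1-\eta}\,\mathcal R_n(P;K,D).$$
Voting removes the factor 2.

**Theorem 2 –** For $0<\eta<1$ and $\gamma\ge1$ there is a constant $C$ with the following property. For every $d$, every classification problem $P$ on $\mathbf R^d$ and all $n,m,N\ge1$, the expected error of the table is at most
$$(1+\eta)\,\mathcal R_n(P;K,D)+2e^{-m/Cn}+\frac{CmL}N,$$
where $K=C\log2nd$ and $D=\lceil Cd\log^22nd\rceil$. For $N\ge n$ and $m=\lceil Cn\log(eN/n)\rceil$, the last two terms are $O(Ln\log(eN/n)/N)$.

**Proof –** Let $\theta=\eta/8$ and $\rho=\theta/8n$. Apply Theorem 1 with accuracy $\theta/2$ and $\lambda=4\gamma$, and take $\mathcal A,\epsilon,h,\ell$ as above. Then $h_x$ and $h_{x'}$ are within $\theta$ for all $\lambda$-neighbors.

Condition on the prototypes. A *cell* is the set of points with a given address. For a set $Q$, list the masses $P(Q\times\{y\})$ as $p_1\ge p_2\ge\cdots$. Let $I(Q)=\sum_{i\ge2}p_i$, the error of the best constant prediction on $Q$.

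*The cells are nearly pure.* Let $G$ be the set of $x$ that have a prototype within $r(x)$. Averaged over prototypes, $\mu(G^c)$ is at most $e^{-\rho m}$. If $x,x'\in G$ share an address with finite second entry $j$, then
$$|x-x'|<2^{j+2}\le4|x-a(x)|\le4\gamma\,r(x),$$
and likewise for $x'$. Cells with second entry $-\infty$ are single points. So the intersection $Q$ of a cell with $G$ consists of mutual $\lambda$-neighbors.

For such a $Q$, write $I=I(Q)$. Restrict $P$ to $Q$, and scale down the part with the leading label until it has mass $\min\{p_1,I\}$. The resulting measure $\nu$ has mass $I+\min\{p_1,I\}\le2I$, and no label has mass above $\min\{p_1,I\}$. Every constant prediction thus has $\nu$-error at least $I$. For any $x_0\in Q$,
$$\int_{x\in Q}\ell\,dP\ge\int\ell(x,y)\,d\nu\ge\int\ell(x_0,y)\,d\nu-2\theta I\ge(1-2\theta)I.$$
Summing, and restoring the points outside $G$, gives
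$$\sum_{\text{cells }Q}I(Q)\le\frac{\epsilon}{1-2\theta}+\mu(G^c).\tag{3}$$

*The vote is nearly correct.* A cell $Q$ contributes error $I+p_1-p_{\hat y}$, where $I=I(Q)$ and $\hat y$ is the elected label. We claim that
$$E(p_1-p_{\hat y})\le\theta I+C/N.\tag{4}$$
This is clear if $p_1\le\theta I$, so assume the contrary. Electing another label of mass at least $p_1/(1+\theta)$ costs at most $\theta I$.

Group the remaining labels by repeatedly merging two groups that both have mass at most $p_1/4$. This leaves at most $4/\theta+1$ groups, each of mass $p\le p_1/(1+\theta)$. By Chernoff's bound, a given group receives at least as many votes as the leading label with probability at most
$$\big(1-(\sqrt{p_1}-\sqrt p)^2\big)^N\le e^{-Np_1/C}.$$
The cost of this event is at most $p_1$, and $p_1e^{-Np_1/C}\le C/N$. This proves (4), including the case of an empty cell.

*Few cells matter.* At most $m(L+2)$ cells have a distance range meeting $\{0\}\cup[s_0,2^Ls_0]$. Apply (4) to these. By (1) and a union bound over prototypes, the other cells have expected total mass at most $m/N$. Together with (3), this bounds the expected error by
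$$(1+\theta)\Big(\frac\epsilon{1-2\theta}+e^{-\rho m}\Big)+\frac{CmL}N.$$
Take the infimum over $\mathcal A$. □

The table itself tolerates changes of coordinates. Encodings compose, so Theorem 2 applied to an encoded problem bounds the table's worst error over $\Phi(K',D')$ in terms of the benchmark for $P$ at distortion $CK'\log2nD'$. Encoding increases $L$ by at most $\lceil\log_2K'\rceil$.

In fixed dimension, much weaker encodings suffice. Let $\mathcal E_N(P)$ be the expected loss of the nearest neighbor rule with $N$ samples and random tie breaking.

**Theorem 3 –** Fix $d$ and any $K>1$.

(a) There is a constant $C=C(d,K)$ such that, for every $P$ and all $n,N\ge1$,
$$\mathcal E_N(P)\le C\big(\mathcal R_n(P;K,d)+nL/N\big).$$

(b) Suppose that $\mu$ is supported on a convex body and has a density bounded above and below by positive constants there. Then for all $n\ge2$,
$$\mathcal R_n(P;K,d)\asymp V(P,1/n)\asymp\mathcal E_n(P).$$
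The implied constants depend only on $\mu$ and $K$.

**Proof –** Let $\rho=1/2n$, and choose $0<\delta\le1/8$ with $(1+4\delta)/(1-4\delta)\le K$. Let $Z_j$ be a maximal $\delta2^{j-2}$-separated subset of $O_j=\{2^j\le r<2^{j+1}\}$. The balls of radius $2^{j+1}$ about its points have mass at least $\rho$ and overlap at most $C$ times. Hence $|Z_j|\le Cn$.

For $z\in Z_j$, let $B_z$ be the open ball of radius $2^{j-1}$ about $z$. It has mass at most $\rho$, and $2^{j-1}<r<2^{j+2}$ on it. Each $B_z$ therefore meets at most $C$ others. Color the balls with a bounded number of colors so that balls of equal color are disjoint.

Choose a color uniformly at random. For each $z\in Z_j$ of that color, draw an independent $\xi_z$ uniformly from $B(0,\delta2^j)$. Summing over these $z$ and all $j$, define
$$\phi(x)=\frac1{1-4\delta}\Big(x+\sum_z\min\{1,\,2^{2-j}\text{dist}(x,B_z^c)\}\,\xi_z\Big).$$
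The summands are $4\delta$-Lipschitz and vanish outside disjoint open balls, so their sum is $4\delta$-Lipschitz. Thus $\phi\in\Phi(K,d)$.

Suppose that $x\in O_j$ and $|x-x'|\le\delta r(x)/2$. Both points lie within $2^{j-2}$ of some $z\in Z_j$. With probability at least $1/C$, the color of $z$ is chosen and $B_z$ contains no sample. On this event $\xi_z$ is independent of $\phi S$. The laws of $x+\xi_z$ and $x'+\xi_z$ have a common part of mass at least $2^{-d}$. So (2) gives
$$\Delta(y,y')\le C\big(\ell(x,y)+\ell(x',y')\big)\qquad\text{whenever }|x-x'|\le\delta r(x)/2.\tag{5}$$
This also holds when $r(x)=0$, since then $x=x'$.

(a) By (5) and Stone's lemma, the event $|X-X_{(1)}|\le\delta r(X)/2$ contributes at most $C\epsilon$ to $\mathcal E_N$. It remains to bound the probability of the complementary event.

Split each $O_j$ whose range of radii meets $[s_0,2^Ls_0]$ into at most $Cn$ sets of diameter at most $\delta2^{j-1}$. Add the atoms of mass at least $\rho/2$ as singletons. The probability that $X$ lies in one of these sets, and that this set contains no stored point, is at most $CnL/N$.

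Every point $x$ outside these sets has $r(x)<s_0$ or $r(x)>2^Ls_0$, and has mass below $\rho/2$. In both cases $|x-X'|\notin\{0\}\cup[s_0,2^Ls_0]$ with probability at least $\rho/2$. By (1), such points have total mass at most $4n/N$. Taking the infimum over $\mathcal A$ proves (a).

(b) Now let $C$ depend on $\mu$. Balls of radius $t$ centered in the body have mass $\asymp\min\{t^d,1\}$, so $r_\rho\asymp\rho^{1/d}$ there. Put
$$v(t)=E\big[\Delta(Y,Y');\ |X-X'|\le t\big].$$
If $|X-X'|\le3t/2$, any third sample within $t/4$ of the midpoint is within $t$ of both points. Apply the triangle inequality through its label and integrate. For $t$ at most the diameter, this gives $t^dv(3t/2)\le Ct^dv(t)$. Hence $v(2t)\le Cv(t)$ for all $t$. With $t_n=n^{-1/d}$, it follows that $V(P,1/n)\asymp nv(t_n)$.

Take $t=t_n/C$ with $C$ large. Integrating (5) over pairs at distance at most $t$ gives $nv(t)\le C\mathcal R_n$. Also $\mathcal E_n\ge nv(t)(1-1/n)^{n-1}$, because a sample within $t$ of $X$ is selected when no other sample is that close. So both $\mathcal R_n$ and $\mathcal E_n$ are at least $nv(t_n)/C$.

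Conversely, apply the nearest neighbor rule after any encoding in $\Phi(K,d)$. It can select $X_i$ only if no other sample is at distance less than $|X-X_i|/K$ from $X$. Its loss is therefore at most
$$nE\big[\Delta(Y,Y')e^{-n|X-X'|^d/C}\big]\le nv(t_n)+n\sum_{i\ge0}e^{-2^{id}/C}v(2^{i+1}t_n)\le Cnv(t_n).$$
This bounds both $\mathcal R_n$ and $\mathcal E_n$ from above. □

By the first example of Section 3, the constant in (a) must grow exponentially with $d$.

## 6. The Necessary Distortion

One might hope for constant distortion in Theorem 2. In Euclidean space this is impossible.

**Theorem 4 –** There is an absolute constant $C$ such that, for every sufficiently large $K$, there is a two-class problem in some dimension $d$, with $K\le d\le K^{CK}$, having the following properties for $n=d^5$.

1. $\mathcal R_n(P;K,d^2)\le1/10$.
2. $L=O(\log K)$ for all $N\le e^{d/20}$.
3. The table with exact search has expected error at least $2/5$ for all $N$ and all $n\le m\le e^{d/20}$.

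Take $m=n^2$ and $N=n^4$, and note that $\log nd=O(K\log K)$. It follows that Theorem 2 fails at distortion $o(\log nd/\log\log nd)$.

**Outline of Proof –** One class is spread over a ball, and the other sits on a net in that ball. Irrelevant features and a few well placed atoms hide this difference from the table. A learner with coordinates can project the irrelevant features away, even after encoding. To defeat it, an encoding would have to collapse much of the ball onto the image of the net, which a volume argument rules out.

**Proof –** Let $k=\lceil20K\rceil$ and $B=B(0,6K)\subset\mathbf R^k$. Let $Z$ be a maximal $1/2$-separated subset of $B$. Its size $M$ lies between $(12K)^k$ and $(25K)^k$. Write $[t]$ for the point of $Z$ nearest to $t$. Put
$$\delta=1/(4M\sqrt k),\qquad p=1+\lceil100MK^2/\delta^2\rceil,\qquad d=k+p.$$
Then $M^3\le d\le K^{CK}$. Draw $t$ uniformly from $B$ and, independently, $z$ uniformly from the unit sphere of $\mathbf R^p$. The problem consists of

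* $(t,z)$ with label 0, with probability $0.49$;
* $([t],z)$ with label 1, with probability $0.49$;
* $([t],0)$ with label 1, with probability $0.02$.

Except with probability $e^{-p/8}$, the distance between two samples is 0 or lies in $[1/2,12K+2]$. This proves property 2.

*The table fails.* Each atom $(a,0)$ has mass at least $0.02(48K)^{-k}\ge0.02M^{-2}$. With probability $1-o(1)$, all these atoms are prototypes. A query of either of the first two types has squared distance in $[1,5/4]$ from $([t],0)$. Its squared distance from a prototype with second component $z_i\ne0$ exceeds $5/4$ unless $\langle z,z_i\rangle\ge3/8$.

Thus, outside a set of $z$ of measure at most $me^{-9p/128}=o(1)$, the address is $(([t],0),0)$ for both types. The two types contribute equal mass to each such address. The error is at least $0.49-o(1)$, proving property 3.

*Another learner succeeds.* Fix $\phi\in\Phi(K,d^2)$ and let $g(t)=E_z\phi(t,z)$. Let $\Pi$ be the orthogonal projection onto the span of $g(Z)$, which has rank at most $M$. For every $t$,
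$$E_z|\Pi\phi(t,z)-\Pi g(t)|^2\le MK^2/(p-1)\le\delta^2/100.$$
Consider the classifier that answers 1 at $w$ exactly when $|\Pi w-g(a)|\le\delta$ for some $a\in Z$. Its error is at most $0.03+\text{vol}(W)/\text{vol}(B)$, where
$$W=\{t\in B:\ |\Pi g(t)-g(a)|\le2\delta\text{ for some }a\in Z\}.$$

By Kirszbraun's theorem there is a 1-Lipschitz map $H$ into $\mathbf R^k$ with $H(\phi(t,0))=t$. The map $u=H\circ\Pi\circ g$ is $K$-Lipschitz. For $a\in Z$ we have $|u(a)-a|\le|g(a)-\phi(a,0)|\le K$. Hence $|u(t)-t|\le K+(K+1)/2$ on $B$.

In coordinate $i$, let $J_i$ be the union of the $M$ intervals $[u_i(a)-2\delta,u_i(a)+2\delta]$. Put
$$v_i(t)=\int_0^{u_i(t)}1_{s\notin J_i}\,ds.$$
Then $v$ is $K$-Lipschitz and $|v-u|\le4M\delta\sqrt k=1$. In particular $|v(t)-t|\le3K$ on $B$. Moreover, $v$ takes only finitely many values on $W$.

The map $t\mapsto t-v(t)/2K$ is injective, and it is a translation on each of finitely many measurable pieces of $W$. It therefore preserves the volume of $W$. It also sends $B$ into the ball of radius
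$$\Big(1-\frac1{2K}\Big)6K+\frac32=\Big(1-\frac1{4K}\Big)6K.$$
Consequently $\text{vol}(W)/\text{vol}(B)\le e^{-k/4K}<0.01$.

So for every encoding, some union of $M$ quadratic sublevel sets in $\mathbf R^{d^2}$ has error at most $0.04$. These unions form a class of VC dimension $O(Md^4\log M)=o(n)$. Empirical error minimization over a class of VC dimension $h$ has expected excess error $O(\sqrt{h/n})$ [18]. This proves property 1. □

## 7. Discussion

The results give one answer to the paradox raised in [1]. Barron's class is defined through the Fourier transform, so it depends on a choice of coordinates. When those coordinates suit the problem, a network can be far better than a table. Suppose instead that some method reaches a fixed classification accuracy from polynomially many samples under all the encodings of Theorem 2, whose distortion is then $O(\log d)$. If $L$ is polynomially bounded, the table reaches nearly the same accuracy from polynomially many samples.

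The encodings responsible are small perturbations. Up to a factor of 3 in scale, the map of Theorem 1 moves each point by $O(\sqrt{\log(2d/\rho)})$ times its neighborhood radius. One distribution of encodings serves for all targets and all learners.

The benchmark gives the competitor only $n$ encoded points, so the theorems do not cover learners with a much larger supply of encoded unlabeled data. Theorem 4 concerns the table, and we do not know whether a more elaborate rule is competitive at constant Euclidean distortion. It also remains to close the $\log\log$ gap, and to decide whether a dimension-free theorem is possible without adding features.
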